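# A short convergence proof for the non-monotone Inexact Restoration Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a simpler proof of the convergence theorem of Francisco, Gonçalves, Bazán and Paredes (2018) for their non-monotone Inexact Restoration Method. The algorithm and the hypotheses are unchanged: a compact convex domain, Lipschitz derivatives, and restoration and tangent steps that can be carried out. One telescoping inequality, valid from the first iteration, shows that the infeasibilities are summable. Under the Armijo-type test required in the original theorem, it also shows that the tangent directions are square summable. Both bounds are explicit. If, in addition, the directions dominate the projected gradient in norm, all limit points satisfy the approximate gradient projection (AGP) condition.

**Keywords.** Inexact Restoration · Non-monotone line search · Global convergence · Approximate Gradient Projection

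**AMS Classification.** 49M37 · 65K05 · 90C30

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to } H(x)=0,\ x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is nonempty, compact and convex, and $f:\mathbb R^n\to\mathbb R$ and $H:\mathbb R^n\to\mathbb R^m$ are of class $C^1$. We write $\nabla H$ for the Jacobian of $H$ and keep the standing assumption of [5]:

**(H1)** $\nabla f$ and $\nabla H$ are Lipschitz continuous on $\Omega$, with constant $K>0$.

Inexact Restoration methods, introduced by Martínez and Pilotta [7], alternate a step towards feasibility with a step that reduces $f$. The line-search version of Fischer and Friedlander [4] measures progress by the penalty function

$$\phi(x,\theta)=\theta f(x)+(1-\theta)h(x), \tag{2}$$

where $h:\mathbb R^n\to\mathbb R$ is continuous and $h\ge\|H\|$ on $\Omega$. Francisco, Gonçalves, Bazán and Paredes [5] compare trial points with a reference value $\mathcal T_k$ built from the averages $C_k$ of Zhang and Hager [10]. Their main result is that the method is well defined, that $\sum_k h(x_k)<\infty$, and that the tangent directions $d_k$ tend to zero when the step also passes an Armijo-type test. Throughout, [5] means the 2018 preprint; the later journal version is not considered here.

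The proof in [5] starts from an index after which the penalty parameter $\theta_k$ is constant. Beyond that index it shows that $\mathcal T_k$ is monotone and convergent, deduces feasibility, and proves that $\mathcal T_k=C_k$. It then shows that the four sequences $\mathcal T_k$, $C_k$, $\phi(x_k,\theta_k)$ and $\theta_kf(x_k)$ have a common limit, which gives $d_k\to0$.

We replace this chain by one estimate on the *margin*

$$s_k=\mathcal T_k-\phi(x_{k+1},\theta_{k+1})$$

by which the new point improves on the reference value. The margins have a bounded sum, and the two line-search tests bound $h(x_k)$ and $\|d_k\|^2$ in terms of them. This argument does not use the eventual constancy of $\theta_k$, the monotonicity of $\mathcal T_k$, the identity $\mathcal T_k=C_k$ or any comparison of limits. It also gives the stronger conclusion $\sum_k\|d_k\|^2<\infty$.

The tools have precedents. The lower bounds on the penalty parameter and the step length follow [4, Lemma 3] and [5, Theorem 1], together with the usual Armijo estimate. For a fixed objective function, telescoping the averages goes back to [10]; see also [3]. The summability of the gap between the average and the current value appears in [9] and is exploited in [6]. Absorbing changes of the penalty parameter into a telescoping sum is an idea from the complexity analysis of monotone Inexact Restoration [1, 2]. Our contribution is the observation that the margin handles the averaging, the changing penalty and both line-search tests at once.

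For $y\in\Omega$, define the tangent set and the gradient projection by

$$T(y)=\{z\in\Omega\mid\nabla H(y)(z-y)=0\},\qquad P(y)=\operatorname{Proj}_{T(y)}\big(y-\nabla f(y)\big).$$

A feasible point $y_*$ satisfies the *AGP condition* if it is the limit of points $z_j\in\Omega$ with $P(z_j)-z_j\to0$. This is the condition of [8], in the form that linearizes $H$ and retains $\Omega$. A feasible point $y_*$ is a *KKT point* if, for some $\lambda\in\mathbb R^m$,

$$\operatorname{Proj}_\Omega\big(y_*-\nabla f(y_*)-\nabla H(y_*)^T\lambda\big)=y_*.$$

Section 2 recalls the algorithm, Section 3 contains the proofs, and Section 4 concludes.

## 2 Description of the method

The method of [5] is as follows.

---

**Algorithm 1 – Non-monotone Inexact Restoration Method**

The data are $r\in[0,1)$, $0\le\eta_{\min}\le\eta_{\max}<1$, $\beta,\gamma,\bar\gamma,\tau>0$, $\alpha,\theta_0\in(0,1)$ and $x_0\in\Omega$. Put $C_0=\phi(x_0,\theta_0)$ and $Q_0=1$. For $k=0,1,\dots$ do:

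**Step 1. Restoration phase.** Find $y_k\in\Omega$ with

$$h(y_k)\le rh(x_k),\qquad f(y_k)\le f(x_k)+\beta h(x_k), \tag{3}$$

and put $\delta_k=\frac{1-r}{2}\big(h(x_k)-h(y_k)\big)$.

**Step 2. Penalty parameter.** Let $\theta_{k+1}$ be the largest $\theta\in\{\theta_k,\theta_k/2,\theta_k/4,\dots\}$ with

$$\phi(y_k,\theta)\le\phi(x_k,\theta)-\delta_k. \tag{4}$$

**Step 3. Tangent direction.** Find $d_k$ such that $y_k+d_k\in\Omega$ and, for all $t\in[0,\tau]$,

$$f(y_k+td_k)\le f(y_k)-\gamma t\|d_k\|^2,\qquad h(y_k+td_k)\le h(y_k)+\bar\gamma t^2\|d_k\|^2. \tag{5}$$

**Step 4. Minimization phase.** Put $\mathcal T_k=\max\{C_k,\phi(x_k,\theta_{k+1})\}$. Let $t_k$ be the largest $t\in\{1,1/2,1/4,\dots\}$ with

$$\phi(y_k+td_k,\theta_{k+1})\le\mathcal T_k-\delta_k. \tag{6}$$

**Step 5. Update.** Put $x_{k+1}=y_k+t_kd_k$, select $\eta_k\in[\eta_{\min},\eta_{\max}]$, and set

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_k\mathcal T_k+\phi(x_{k+1},\theta_{k+1})}{Q_{k+1}}. \tag{7}$$

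---

To obtain $d_k\to0$, Theorem 3 of [5] requires the accepted step to satisfy also

$$\theta_{k+1}f(y_k+td_k)\le\mathcal T_k+\theta_{k+1}\alpha t\langle\nabla f(y_k),d_k\rangle, \tag{8}$$

which is condition (25) there. We therefore treat two versions of Step 4: backtracking until (6) holds, and backtracking until both (6) and (8) hold.

As in [5], we assume throughout that Steps 1 and 3 can be carried out. All iterates lie in $\Omega$ by convexity. From (3) and $h(y_k)\ge0$ we have

$$0\le\tfrac{(1-r)^2}{2}h(x_k)\le\delta_k\le\tfrac{1-r}{2}h(x_k). \tag{9}$$

Taking the right derivative at $t=0$ in the first inequality of (5) gives

$$\langle\nabla f(y_k),d_k\rangle\le-\gamma\|d_k\|^2. \tag{10}$$

## 3 Convergence Analysis

We first check that the two backtracking loops stop above fixed thresholds. Put

$$\tilde\theta=\frac{1-r}{2(\beta+1-r)},\quad \bar\theta=\min\Big\{\theta_0,\frac{\tilde\theta}{2}\Big\},\quad \bar t=\frac12\min\Big\{1,\ \tau,\ \frac{\bar\theta\gamma}{\bar\gamma},\ \frac{2(1-\alpha)\gamma}{K}\Big\}.$$

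The last entry in $\bar t$ serves for (8). The threshold given for that test in [5, Lemma 5] may depend on $k$, and a uniform one is needed below. This is our only use of (H1).

**Theorem 1.** *Assume (H1) and that Steps 1 and 3 can be carried out. With either version of Step 4, Algorithm 1 is well defined, $\theta_k\ge\bar\theta$ and $t_k\ge\bar t$ for all $k$, and $\{\theta_k\}$ is eventually constant.*

*Proof:* For $0<\theta\le\tilde\theta$, (3) and (9) give

$$\phi(y_k,\theta)-\phi(x_k,\theta)\le\big(\theta\beta-(1-\theta)(1-r)\big)h(x_k)\le-\tfrac{1-r}{2}h(x_k)\le-\delta_k.$$

So Step 2 halves only values greater than $\tilde\theta$. Hence the penalty parameter never falls below $\bar\theta$ and is halved finitely many times in all.

Now let $0<t\le2\bar t$ and $\theta=\theta_{k+1}$. Since $t\le\tau$ and $\bar\gamma t\le\theta\gamma$, (5) and (4) yield

$$\phi(y_k+td_k,\theta)\le\phi(y_k,\theta)\le\mathcal T_k-\delta_k,$$

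which is (6). Since $Kt/2\le(1-\alpha)\gamma$, (H1) and (10) yield

$$f(y_k+td_k)-f(y_k)\le t\langle\nabla f(y_k),d_k\rangle+\tfrac K2t^2\|d_k\|^2\le\alpha t\langle\nabla f(y_k),d_k\rangle.$$

Multiplying by $\theta$ and using $\theta f(y_k)\le\phi(y_k,\theta)\le\mathcal T_k$, we get (8). So Step 4 halves only values greater than $2\bar t$, and $t_k\ge\bar t$. □

The following lemma is the core of the proof. Put

$$M=\max_{x\in\Omega}\big(|f(x)|+h(x)\big),\qquad q=\frac1{1-\eta_{\max}},$$

and note that $s_k=\mathcal T_k-\phi(x_{k+1},\theta_{k+1})\ge\delta_k\ge0$ by (6) and (9).

**Lemma 1.** *The margins generated by Algorithm 1 satisfy $\sum_{k=0}^\infty s_k\le3Mq$.*

*Proof:* Since $\eta_{\max}q+1=q$, induction gives $1\le Q_k\le q$. By (7) and (2), the two numbers whose maximum is $\mathcal T_{k+1}$ are

$$C_{k+1}=\mathcal T_k-\frac{s_k}{Q_{k+1}},$$

$$\phi(x_{k+1},\theta_{k+2})=\mathcal T_k-s_k+(\theta_{k+1}-\theta_{k+2})\big(h(x_{k+1})-f(x_{k+1})\big).$$

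As $s_k\ge0$ and $\theta_{k+1}\ge\theta_{k+2}$, it follows that

$$\mathcal T_{k+1}\le\mathcal T_k-\frac{s_k}{q}+M(\theta_{k+1}-\theta_{k+2})\qquad\text{for all }k\ge0. \tag{11}$$

We have $|\phi|\le M$ on $\Omega\times[0,1]$, so $\mathcal T_0\le M$ and $\mathcal T_N\ge\phi(x_N,\theta_{N+1})\ge-M$. Summing (11) over $k<N$ gives

$$\frac1q\sum_{k<N}s_k\le\mathcal T_0-\mathcal T_N+M\theta_1\le3M. \qquad\square$$

The main theorem now follows by rearranging the two line-search tests.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\sum_{k=0}^\infty h(y_k)\le\sum_{k=0}^\infty h(x_k)\le A:=\frac{6Mq}{(1-r)^2}.$$

*In particular, all limit points of $\{x_k\}$ and $\{y_k\}$ are feasible. If, moreover, (8) holds at $t=t_k$ for every $k$, then*

$$\sum_{k=0}^\infty\|d_k\|^2\le B:=\frac{3Mq+A}{\alpha\gamma\bar\theta\,\bar t},$$

*and hence $d_k\to0$.*

*Proof:* By (6) and (9),

$$\tfrac{(1-r)^2}{2}h(x_k)\le s_k.$$

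Lemma 1 and (3) give the first bound. Feasibility follows because $\|H\|\le h$ on $\Omega$. By (8), (10) and Theorem 1,

$$\alpha\gamma\bar\theta\,\bar t\,\|d_k\|^2\le\mathcal T_k-\theta_{k+1}f(x_{k+1})=s_k+(1-\theta_{k+1})h(x_{k+1}),$$

and the right-hand sides sum to at most $3Mq+A$. □

Theorems 1 and 2 contain Theorem 1, Lemma 3 and Theorem 3 of [5]. The remaining theorem there, the convergence of $\{\mathcal T_k\}$, was not needed. It follows from (11), since $\mathcal T_k+M\theta_{k+1}$ is nonincreasing and bounded below, and $\{\theta_k\}$ converges.

We finish with the consequences for optimality. As in [5], these require directions that dominate the projected gradient: for some $\bar\mu>0$,

$$\|d_k\|\ge\bar\mu\|P(y_k)-y_k\|\qquad\text{for all }k. \tag{12}$$

We use the Mangasarian–Fromovitz (MF) constraint qualification at $y_*$ in its form for a convex set $\Omega$: the only $\lambda$ with $\langle\nabla H(y_*)^T\lambda,z-y_*\rangle\ge0$ for all $z\in\Omega$ is $\lambda=0$. This holds if $\nabla H(y_*)$ has full row rank and $T(y_*)$ meets the interior of $\Omega$. It therefore follows from the classical MF condition when $\Omega$ is described by smooth inequalities. For the passage from AGP to KKT, [5] refers to [8]; we include the standard separation argument for completeness.

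**Corollary 1.** *Under the assumptions of Theorem 1, suppose that (12) holds and that every $t_k$ satisfies (8). Then $\{x_k\}$ and $\{y_k\}$ have the same nonempty set of limit points. Each limit point $y_*$ is feasible and satisfies the AGP condition. If MF holds at $y_*$, then $y_*$ is a KKT point and $P(y_*)=y_*$.*

*Proof:* Limit points exist by compactness and are feasible by Theorem 2. Since $d_k\to0$, we have $x_{k+1}-y_k\to0$ and, by (12), $P(y_k)-y_k\to0$. This proves all but the last assertion.

Put $p_k=P(y_k)$ and $v_k=\nabla f(y_k)+p_k-y_k$. The projection property gives $\langle v_k,z-p_k\rangle\ge0$ for all $z\in\Omega$ with $\nabla H(y_k)(z-p_k)=0$. Thus the convex set

$$\big\{\big(\langle v_k,z-p_k\rangle+u,\ \nabla H(y_k)(z-p_k)\big)\ \big|\ z\in\Omega,\ u\ge0\big\}\subset\mathbb R\times\mathbb R^m$$

contains $(a,0)$ exactly when $a\ge0$. A supporting hyperplane at the origin provides a unit vector $(\sigma_k,\lambda_k)$ with $\sigma_k\ge0$ and

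$$\langle\sigma_kv_k+\nabla H(y_k)^T\lambda_k,\ z-p_k\rangle\ge0\qquad\text{for all }z\in\Omega.$$

Along a subsequence, $y_k\to y_*$ and $(\sigma_k,\lambda_k)\to(\sigma,\lambda)\ne0$. Hence

$$\langle\sigma\nabla f(y_*)+\nabla H(y_*)^T\lambda,\ z-y_*\rangle\ge0\qquad\text{for all }z\in\Omega.$$

MF excludes $\sigma=0$, so $y_*$ is a KKT point with multiplier $\lambda/\sigma$. Restricting $z$ to $T(y_*)$ gives $P(y_*)=y_*$. □

**Remark 1.** Two points in the discussion following [5, Theorem 3] need care.

First, (12) is written there with the projection of $-\nabla f(y)$ onto $S(y)=\{z\in\Omega\mid\nabla H(y)z=0\}$. We have read $S(y)$ as the set of directions $T(y)-y$, in agreement with the requirement $y_k+d_k\in\Omega$. Theorems 1 and 2 do not depend on this reading.

Second, AGP is paraphrased there as the vanishing of the projected gradient at $y_*$ itself. That is stronger than AGP, and it can fail without a constraint qualification under either reading of $S$. Take $f(x)=x$, $H(x)=h(x)=x^2$, $\Omega=[-1,1]$, $r=1/4$ and $x_0=1$. The choices $y_k=x_k/2$ and $d_k=0$ satisfy (3), (5), (8) and (12), since $T(y_k)=\{y_k\}$. Yet $y_k\to0$ and $P(0)=-1$. This is why Corollary 1 asserts $P(y_*)=y_*$ only under MF.

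**Remark 2.** Under the hypotheses of Corollary 1, Theorem 2 also bounds the number of iterations. For each $\varepsilon>0$, at most $A/\varepsilon$ indices have $h(y_k)>\varepsilon$, and at most $B/(\bar\mu\varepsilon)^2$ have $\|P(y_k)-y_k\|>\varepsilon$. By Theorem 1, each line search examines at most $1+\log_2(1/\bar t)$ trial points.

## 4 Conclusion

Apart from the usual backtracking bounds, the convergence theorem of [5] rests on the single inequality (11). It bounds the sum of the margins. Test (6) converts this into a bound on the infeasibilities, and test (8) converts it into a bound on the tangent directions. Since (11) holds from the first iteration, the same argument gives explicit constants and worst-case iteration counts under the original hypotheses.
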